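# Limits to interval identification of natural effects under logit-additive unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doretti and Stanghellini (2024) bound natural effects on a binary outcome while allowing unmeasured exposure-outcome and mediator-outcome confounders. They rely on partially constant cross-world dependence (PC-CWD) and on a logit shift $\psi$ common to all exposure and mediator levels. We study how far their bounds can be narrowed when the two confounders are independent and additive on the logit scale, with combined range $\Gamma$, and the mediator has $k$ levels with separated risks.

Under a rank condition, the supremum of $|\psi|$ is $\kappa\Gamma^{k+1}+O(\Gamma^{k+2})$ as $\Gamma\to0$, with $\kappa$ explicit. A confounder with $k+2$ values gives the matching lower bound. For a binary mediator, the sharp bounds therefore have width $O(\Gamma^3)$, with a known leading constant. For $K$ exposure levels and almost every table of risks, the exponent for the shift is $\lceil Kk/(K-1)\rceil$. For a continuous exposure satisfying a non-degeneracy condition, the assumptions force cross-world independence. In that case we also find the shifts attainable with unrestricted $\Gamma$, up to two endpoints.

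## 1 Introduction

Natural effects (Pearl, 2001) split the effect of an exposure into a part transmitted by a mediator and a direct part. With unmeasured confounding they are generally not point identified. One response is to derive non-parametric bounds (Sjölander, 2009; Breum et al., 2025). Another is to bound the bias through sensitivity parameters (Ding and VanderWeele, 2016; Peña, 2022; Sjölander and Waernbaum, 2024; Ohnishi and Li, 2026).

Doretti and Stanghellini (2024), henceforth DS, obtain finite log odds-ratio bounds without limiting the strength of either outcome-related confounder, even for a continuous exposure. They replace Cross-World Independence (CWI) by PC-CWD, a condition close to the mediator comparability of Albert and Wang (2015). They also let counterfactual and observed logits differ by a common shift $\psi$, which ranges over the real line. This raises the question of how much confounding these two conditions can accommodate.

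We address the question for confounders that enter the outcome logit additively, as in classical sensitivity analysis (Rosenbaum and Rubin, 1983; Lin et al., 1998). This structure is an addition to the assumptions of DS. It leaves the shape of the confounder distributions free, as well as their association with the exposure and the mediator, respectively.

A common shift asks the confounder to bias every exposure level in the same direction. Yet the exposure-specific laws of the confounder must average to its marginal law. We show that, with $k$ mediator levels, this conflict removes the first $k$ orders of bias. Under a rank condition, we construct confounders that attain the next order with the best possible constant. The construction is a lower bound on the width of any valid identification interval. We are not aware of earlier results on these orders or constants.

The question is a quantitative version of the distinction between confounding in measure and confounding in distribution (VanderWeele, 2012); Huitfeldt et al. (2021) give a qualitative rigidity result for odds ratios. Our tools are classical. We use moment matching and its duality with polynomial approximation (Krein and Nudelman, 1977; Lepski et al., 1999), and containment inequalities of the kind found in Artstein (1983) and Chesher (2010).

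Section 2 sets out the model and Section 3 states the results. Section 4 revisits the lung cancer analysis of DS, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background

### 2.1 Notation and assumptions

We work within one stratum of the observed covariates. The exposure $X$ takes values in a Borel set $\mathcal X\subseteq\mathbb R$, the mediator $M$ takes values in $\{0,\dots,k-1\}$ with $k\ge2$, and $Y$ is binary. DS consider $k=2$. Consistency and composition are assumed. Write $\sigma=\operatorname{expit}$ and
$$
p_m(x)=P(M=m\mid X=x)>0,\qquad \mu_m(x)=P(Y=1\mid X=x,M=m)=\sigma\{r(x,m)\}.
$$

Throughout, the risks are *separated*: for some $\eta>0$ and every $x$, any two of the numbers $0,\mu_0(x),\dots,\mu_{k-1}(x),1$ differ by at least $\eta$. Some results also use the following conditions.

- **(S)** The vectors $(p_0(x),\dots,p_{k-1}(x))$, $x\in\mathcal X$, span $\mathbb R^k$. For $k=2$, this says that $p_1$ is not constant.
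- **(I)** Each function $\mu_m$ takes infinitely many values.

An *additive model of strength $\Gamma$* has
$$
Y(x,m)=\mathbb 1\{\varepsilon\le s(x,m)+U_1+U_2\},\qquad U_i\in[0,\Gamma_i],\quad \Gamma_1+\Gamma_2\le\Gamma. \tag{1}
$$
Here $s$ is an arbitrary measurable function and $\varepsilon$ is standard logistic. The blocks $(X,U_1)$, $(U_2,\{M(x)\}_x)$ and $\varepsilon$ are independent. This is the diagram in Figure 1b of DS with independent confounders, so their assumption $M(x)\perp\!\!\!\perp X$ holds. The number $e^\Gamma$ bounds the joint odds ratio of the confounders on the outcome.

A model specifies the law $P_x$ of $U_1$ given $X=x$ and must reproduce $p_m(x)$ and $\mu_m(x)$ at every $x$. We write $\bar P=E(P_X)$.

The two remaining conditions of DS are that, for all $x,x^\star,m$,
$$
P\{Y(x,m)=1\mid M(x^\star)=m\}=P\{Y(x,m)=1\mid M(x)=m\} \tag{PC-CWD}
$$
and
$$
\psi(x,m):=\operatorname{logit}P\{Y(x,m)=1\mid M(x)=m\}-r(x,m)=\psi. \tag{CS}
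$$
DS introduce $\psi$ as a parametrization. Their derivation uses the same value for all $(x,m)$, so we treat this Common Shift (CS) as an assumption.

An additive model satisfying both conditions is *admissible*. Let $\Psi_\Gamma$ be the set of shifts of admissible models of strength $\Gamma$. It contains $0$ and increases with $\Gamma$.

### 2.2 Identification given the shift

Put $T_\psi(z)=\sigma(\psi+\operatorname{logit}z)$, with $T_\psi(0)=0$ and $T_\psi(1)=1$. Conditioning on $M(x^\star)$ in an admissible model gives
$$
L_{x,x^\star}(\psi):=\operatorname{logit}P\{Y(x,M(x^\star))=1\}=\operatorname{logit}\sum_m p_m(x^\star)\,T_\psi\{\mu_m(x)\}. \tag{2}
$$
The log odds-ratio Natural Direct Effect (NDE) is $L_{x,x^\star}-L_{x^\star,x^\star}$, the Natural Indirect Effect (NIE) is $L_{x,x}-L_{x,x^\star}$, and the total effect is their sum.

If $\theta(\psi)$ is any of these effects, its identified set is exactly $\theta(\Psi_\Gamma)$. The derivative $\theta'(0)$ is obtained from
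$$
L'_{x,x^\star}(0)=1-\frac{\sum_m p_m(x^\star)\{\mu_m(x)-\bar\mu\}^2}{\bar\mu(1-\bar\mu)},\qquad \bar\mu=\sum_m p_m(x^\star)\mu_m(x).
$$

## 3 Interval identification

Constants, including those in $O(\cdot)$ and in "small $\Gamma$", depend only on the observed law. An exposure with $K$ levels has $K\ge2$ and gives positive probability to each level.

### 3.1 Mediator-outcome confounding

**Theorem 1.** *Assume (S).*

*(a) Under (I), every admissible model has $U_2\perp\!\!\!\perp M(x)$ for each $x$. In particular, $Y(x,m)\perp\!\!\!\perp M(x^\star)$ and $Y(x,m)\perp\!\!\!\perp M\mid X=x$ for all $x,x^\star,m$.*

*(b) Suppose that $X$ has $K$ levels and the $Kk$ risks are distinct. Let $b_\Gamma$ be the supremum of*
$$
\bigl|P\{Y(x,m)=1\mid M(x)=m\}-P\{Y(x,m)=1\}\bigr|
$$
*over $x$, $m$ and admissible models of strength $\Gamma$. There are $c_1,c_2>0$ such that $c_1\Gamma^{K+1}\le b_\Gamma\le c_2\Gamma^{K+1}$ for small $\Gamma$.*

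The proof is in Appendix B. Under (a), two assumptions that DS set out to remove, CWI and the absence of mediator-outcome confounding, are implied by those they retain.

### 3.2 Exposure-outcome confounding of small strength

Without CS, Appendix A gives
$$
\psi(x,m)=E(U_1)-E(U_1\mid X=x)+O(\Gamma^2),
$$
so bias of first order is possible. With CS the order is much higher.

Let $e_j(x)$ be the $j$th elementary symmetric polynomial in $\mu_0(x),\dots,\mu_{k-1}(x)$, and let $\bar e_j=e_j(X)-E\{e_j(X)\}$. Define
$$
\kappa=\frac1{2\cdot4^k}\ \min_{\alpha\in\mathbb R^{k-1}}E\Bigl|\bar e_k-\sum_{j=1}^{k-1}\alpha_j\bar e_j\Bigr|. \tag{3}
$$
For $k=2$, we have $e_1=\mu_0+\mu_1$ and $e_2=\mu_0\mu_1$, and the prefactor is $1/32$.

**Theorem 2.** *There is a constant $c$ such that the following hold for small $\Gamma$.*

*(a) If an additive model of strength $\Gamma$ satisfies $|\psi(x,m)-\psi|\le\zeta$ for all $x,m$, then*
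$$
|\psi|\le\kappa\Gamma^{k+1}+c(\Gamma^{k+2}+\zeta).
$$
*PC-CWD is not needed for this part.*

*(b) If $1,e_1(X),\dots,e_k(X)$ are linearly independent random variables, then $\kappa>0$ and $\Psi_\Gamma$ contains every $\psi$ with*
$$
|\psi|\le\kappa\Gamma^{k+1}-c\,\Gamma^{k+2}.
$$
*Each such shift is attained with $U_2=0$ and with $U_1$ taking $k+2$ values, all of positive probability at every exposure level.*

The proof is in Appendix C. Taking $\zeta=0$ and expanding $\theta$ at zero gives the best possible bounds.

**Corollary.** *Under the rank condition of Theorem 2(b), the infimum and supremum of the identified set of each effect $\theta$ are*
$$
\theta(0)\mp\kappa\,|\theta'(0)|\,\Gamma^{k+1}+O(\Gamma^{k+2})\qquad(\Gamma\to0).
$$

Thus every valid interval has width at least $2\kappa|\theta'(0)|\Gamma^{k+1}-O(\Gamma^{k+2})$, and this is achieved to leading order. Risk ratios and risk differences are also smooth functions of $\psi$, so the same statement holds on those scales. Part (a) further shows that a shift much larger than $\Gamma^{k+1}$ forces CS to fail by a proportional amount.

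The rank condition holds for a binary mediator whenever $r(x,1)-r(x,0)$ is a constant $\delta\ne0$ and $r(X,0)$ has at least three support points. Indeed, put $t=e^{r(x,0)}$. Multiplying $1,e_1,e_2$ by $(1+t)(1+e^\delta t)$ gives quadratics whose lowest-order terms have degrees $0,1,2$.

The rank condition fails when $X$ has at most $k$ levels. The next result covers every finite number of levels.

**Theorem 3.** *Let $X$ have $K$ levels and put $n=\lceil Kk/(K-1)\rceil$. For Lebesgue-almost every table of risks $(\mu_m(x))$, there are $c_1,c_2>0$ such that, for small $\Gamma$,*
$$
[-c_1\Gamma^n,c_1\Gamma^n]\subseteq\Psi_\Gamma\subseteq[-c_2\Gamma^n,c_2\Gamma^n].
$$

For a binary mediator, the generic exponent is four when the exposure is binary and three otherwise.

### 3.3 Exposure-outcome confounding of arbitrary strength

The risks at $x$ cut $[0,1]$ into $k+1$ closed intervals, called the *cells* of $x$. For a closed interval $I$, let $N(I)$ be the expected total length of the cells of $X$ contained in $I$. Define
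$$
\Psi^*=\{\psi:\ T_\psi(b)-T_\psi(a)\ge N([a,b])\text{ for all }0\le a<b\le1\}. \tag{4}
$$
This set depends only on the observed law. Each constraint is at most quadratic in $e^\psi$.

**Theorem 4.** *Assume (S) and (I).*

*(a) For every $\Gamma>0$ and $\psi\in\Psi_\Gamma$, we have $|\psi|\le\log E\{e^{B(X)}\}\le\sup_xB(x)$, where*
$$
B(x)=4\log\{\cosh(\Gamma/2)\}\,\tanh^{k-1}(\Gamma/2)\prod_m\sigma\{r(x,m)+\Gamma\}.
$$

*(b) The set $\Psi^*$ is a compact interval containing $0$, and*
$$
\operatorname{int}\Psi^*\subseteq\bigcup_{\Gamma>0}\Psi_\Gamma\subseteq\Psi^*.
$$

The proof is in Appendix D. Part (a) has the optimal order $\Gamma^{k+1}$ and is especially small for rare outcomes. By part (b), the minimum and maximum of $\theta$ on $\Psi^*$ are the sharp bounds when no value of $\Gamma$ is specified. In particular, the limits $\psi\to\pm\infty$, from which the DS bounds are built, cannot be approached in model (1).

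## 4 Application

DS study smoking in pack-years ($X$), emphysema ($M$) and lung cancer ($Y$). For males with body mass index 28.5, their fitted models are
$$
r(x,m)=-5.162+0.020x+1.250m,\qquad \operatorname{logit}p_1(x)=-1.780+0.017x.
$$
We take $\mathcal X=[10,172.3]$, the reported exposure range. Separation, (S) and (I) all hold. The exposure law within this stratum is not reported, so we use the conservative bound $|\psi|\le B(172.3)$ and evaluate (2) over that range.

| Assumptions | Bound on $\lvert\psi\rvert$ | NDE | NIE |
|---|---|---|---|
| DS | none | $[0.579,\ 1.021]$ | $[-0.122,\ 0.407]$ |
| DS and (1), $e^\Gamma=10$ | $1.01$ | $[0.787,\ 0.799]$ | $[0.180,\ 0.186]$ |
| DS and (1), $e^\Gamma=3$ | $0.066$ | $[0.794,\ 0.796]$ | $[0.184,\ 0.185]$ |

*Table 1. Log odds-ratio bounds for $x=50$ against $x^\star=10$. They use the published rounded coefficients and ignore sampling error.*

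Even when the confounders may multiply the odds of cancer by ten, the intervals are more than thirty times shorter than those of DS. This is not evidence that the study is robust to confounding. It shows that, for additive confounders of this size, PC-CWD and CS have already excluded almost all of the possible bias.

## 5 Discussion

Within model (1), the two conditions of DS play parallel roles. Under the stated non-degeneracy conditions, PC-CWD at $K$ exposure levels reduces mediator-outcome bias to order $\Gamma^{K+1}$, while CS at $k$ mediator levels reduces the shift to order $\Gamma^{k+1}$. Our constructions show that neither order can be improved.

Additivity cannot simply be dropped. Suppose that $P(X\in A)=1/2$, and take $U_1=\mathbb 1_A(X)$ with no $U_2$. Let the risk at $(x,m)$ be $\mu_m(x)$ when $U_1=\mathbb 1_A(x)$, and $2T_\psi\{\mu_m(x)\}-\mu_m(x)$ otherwise. For small $\psi$, this model satisfies PC-CWD and CS, and the log odds ratio of the confounder has size $2|\psi|+O(\psi^2)$. A first-order shift is therefore possible when the effect of the confounder changes sign with the exposure.

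We have not determined $\Psi_\Gamma$ exactly at intermediate strengths, nor treated dependent $U_1$ and $U_2$.

## Appendix A. Moment expansions

Define $h_j$ by $\sigma^{(j)}(s)/j!=z(1-z)h_j(z)$, where $z=\sigma(s)$. Then $h_1=1$ and $h_{j+1}=\{z(1-z)h_j\}'/(j+1)$. Hence $h_j$ is a polynomial with leading term $(-z)^{j-1}$.

Let $\Gamma\le1$. Let $\nu$ be a signed measure on $[0,\Gamma]$ with total mass zero, total variation $\|\nu\|$ and moments $d_j=\int u^j\,d\nu$. If $z\in[\eta,1-\eta]$ and $s=\operatorname{logit}z+O(\Gamma)$, Taylor's theorem gives, for fixed $n$,
$$
\frac{\int\sigma(s+u)\,d\nu(u)}{z(1-z)}=\sum_{j=1}^n d_j\{h_j(z)+O(\Gamma)\}+O(\Gamma^{n+1}\|\nu\|). \tag{5}
$$

In an additive model, both $r(x,m)$ and $r(x,m)+\psi(x,m)$ lie in $[s(x,m),s(x,m)+\Gamma]$. Apply (5) with $\nu=P_x-\bar P$, $z=\mu_m(x)$ and $s=s(x,m)+U_2$, and average over $U_2$ given $M(x)=m$. The numerator on the left becomes $z-T_{\psi(x,m)}(z)$. Writing $d_j(x)$ for the moments of $P_x-\bar P$, we obtain
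$$
-\psi(x,m)\{1+O(\Gamma)\}=\sum_{j=1}^n d_j(x)\bigl[h_j\{\mu_m(x)\}+O(\Gamma)\bigr]+O(\Gamma^{n+1}). \tag{6}
$$
Here $|d_j(x)|\le\Gamma^j$ and $E\{d_j(X)\}=0$.

For the constructions, use the nodes and weights
$$
v_i=\frac{1+\cos(i\pi/n)}2,\qquad w_i=\prod_{l\ne i}(v_i-v_l)^{-1},\qquad i=0,\dots,n.
$$
By Lagrange interpolation, $\sum_iw_iv_i^j$ is $0$ for $0\le j<n$ and $1$ for $j=n$. The monic Chebyshev polynomial $\mathcal T_n$ on $[0,1]$ has supremum norm $2^{1-2n}$ and equals $(-1)^i2^{1-2n}$ at $v_i$. Since $w_i$ has sign $(-1)^i$,
$$
\sum_i|w_i|=2^{2n-1}. \tag{7}
$$

For $d\in\mathbb R^n$, let $\nu_d$ be the unique measure on $\{\Gamma v_0,\dots,\Gamma v_n\}$ with total mass zero and moments $d_1,\dots,d_n$. Its weights are fixed linear functions of the numbers $d_j/\Gamma^j$. Together with (5), this yields
$$
\nu_d(\{\Gamma v_i\})=\Gamma^{-n}\{d_nw_i+O(\Gamma|d|)\},\qquad
\frac{\int\sigma(s+u)\,d\nu_d}{z(1-z)}=\sum_{j=1}^n d_jh_j(z)+O(\Gamma|d|). \tag{8}
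$$

## Appendix B. Proof of Theorem 1

Put $U=U_1+U_2$ and define
$$
F(s)=E\{\sigma(s+U)\},\qquad F_{x^\star,m}(s)=E\{\sigma(s+U)\mid M(x^\star)=m\}.
$$
For all $x^\star$,
$$
\sum_mp_m(x^\star)(F_{x^\star,m}-F)=0. \tag{9}
$$
Fix $x_0$. PC-CWD says that $F_{x^\star,m}-F_{x_0,m}$ vanishes at $s(x,m)$ for every $x$.

**Part (a).** We have $F_{x_0,m}\{s(x,m)\}=T_\psi\{\mu_m(x)\}$. By (I), the bounded set $\{s(x,m):x\in\mathcal X\}$ is therefore infinite. The functions $F_{x^\star,m}$ are real analytic, so $F_{x^\star,m}=F_{x_0,m}$ identically. Equation (9) and (S) then give $F_{x^\star,m}=F$.

Thus $\varepsilon-U_1-U_2$ is independent of $M(x^\star)$. The characteristic function of $\varepsilon$ has no real zeros, and that of the bounded variable $U_1$ has only isolated zeros. Cancelling these factors and using continuity gives $U_2\perp\!\!\!\perp M(x^\star)$. The remaining independences follow from (1).

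**Part (b), upper bound.** Let $\nu$ be the difference between the laws of $U$ given $M(x^\star)=m$ and given $M(x_0)=m$. Apply (5) with $n=K$ at the $K$ pairs $(s,z)=(s(x,m),\mu_m(x))$. The left sides vanish, and the matrix $[h_j\{\mu_m(x)\}]_{x,j}$ is invertible because the risks are distinct. Hence $d_1,\dots,d_K=O(\Gamma^{K+1})$.

Taylor's theorem now gives $F_{x^\star,m}-F_{x_0,m}=O(\Gamma^{K+1})$ uniformly in $s$. By (9) and (S), also $F_{x^\star,m}-F=O(\Gamma^{K+1})$.

**Part (b), lower bound.** Take $n=K+1$ and $U_1=0$, and let $U_2$ have the uniform law $R$ on $\{\Gamma v_i\}$. For $m\ne1$, define $s(x,m)$ by $\int\sigma\{s(x,m)+u\}\,dR=\mu_m(x)$.

Fix a small constant $a>0$, put $d_n=a\Gamma^n$, and solve the $K$ linear equations
$$
\int\sigma\{s(x,0)+u\}\,d\nu_d=0\qquad(x\in\mathcal X)
$$
for $d_1,\dots,d_K$. By (8), a solution exists for small $\Gamma$, the weights of $\nu_d$ are $O(a)$, and
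$$
\sum_jd_jh_j(z)=a\Gamma^n\Bigl[\prod_{x'}\{\mu_0(x')-z\}+O(\Gamma)\Bigr].
$$

Give $U_2$, conditionally on $M(x^\star)=m$, the law
$$
R-\frac{p_1(x^\star)}{p_0(x^\star)}\nu_d\quad(m=0),\qquad R+\nu_d\quad(m=1),\qquad R\quad(m\ge2).
$$
For small $a$ these are probability measures, and their mixture with weights $p_m(x^\star)$ is $R$. Bayes' rule thus defines $M(x^\star)$ from $U_2$ and an independent uniform variable. Finally, define $s(x,1)$ by $\int\sigma\{s(x,1)+u\}\,d(R+\nu_d)=\mu_1(x)$.

Then $F_{x^\star,m}\{s(x,m)\}=\mu_m(x)$ for all $x,x^\star,m$, so the model is admissible with $\psi=0$. Its bias at $(x,1)$ is $\int\sigma\{s(x,1)+u\}\,d\nu_d$. By (8) this has exact order $\Gamma^{K+1}$, since $\mu_1(x)$ differs from every $\mu_0(x')$. ∎

## Appendix C. Proofs of Theorems 2 and 3

Put $Q_x(z)=\prod_m\{\mu_m(x)-z\}=\sum_{j=0}^ke_j(x)(-z)^{k-j}$, with $e_0=1$.

### C.1 Upper bound in Theorem 2

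For $n\ge k$, define the polynomial
$$
H_x=\psi+\sum_{j=1}^nd_j(x)h_j,
$$
so that $E(H_X)=\psi$. Let $S<\infty$ be the supremum over $x$ of its largest absolute coefficient in the basis $(h_j)$. Then $|\psi|\le S$ and $|d_j(x)|\le2S$.

By (6), $H_x$ is $O(\Gamma S+\Gamma^{n+1}+\zeta)$ at each root of $Q_x$. These roots are separated. Dividing by $Q_x$ and interpolating the remainder gives, coefficientwise and uniformly in $x$,
$$
H_x=a_xQ_x+O(\Gamma S+\Gamma^{n+1}+\zeta),\qquad\deg a_x<n-k. \tag{10}
$$
When $n=k$, the quotient $a_x$ is zero.

Take $n=k+1$. Comparing leading terms shows that $a_x=d_{k+1}(x)$. Hence $S=O(\Gamma^{k+1}+\Gamma S+\zeta)$, and so $S=O(\Gamma^{k+1}+\zeta)$ for small $\Gamma$. Write $\rho=\Gamma^{k+2}+\zeta$. Averaging (10) and comparing coefficients yields
$$
E\{d_{k+1}(X)e_k(X)\}=\psi+O(\rho),\qquad E\{d_{k+1}(X)e_j(X)\}=O(\rho)\quad(j<k).
$$
Let $Z=\bar e_k-\sum_j\alpha_j\bar e_j$ attain the minimum in (3). Then $\psi=E\{d_{k+1}(X)Z\}+O(\rho)$.

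The polynomial $f(u)=\Gamma^{k+1}\mathcal T_{k+1}(u/\Gamma)$ is monic, and its other coefficients are $O(\Gamma)$. Therefore
$$
d_{k+1}(x)=\int f\,dP_x-\int f\,d\bar P+O(\Gamma S).
$$
Since $E(Z)=0$ and $|f|\le\Gamma^{k+1}/(2\cdot4^k)$ on $[0,\Gamma]$, it follows that $|\psi|\le\kappa\Gamma^{k+1}+O(\rho)$. ∎

### C.2 From polynomial identities to exact models

Fix $n>k$. A *multiplier* is a family $(a_x)$ of polynomials of degree less than $n-k$ with bounded measurable coefficients.

**Lemma 1.** *Suppose that every polynomial of degree less than $n$ equals $E(a_XQ_X)$ for some multiplier. Then there is $c>0$ with the following property for small $\Gamma$.*

*Let $(a_x)$ be a multiplier with coefficients bounded by one, such that $E(a_XQ_X)$ is a constant $\tau$. Write $a_xQ_x=\tau+\sum_{j=1}^n d^0_j(x)h_j$. If a probability vector $\omega$ satisfies*
$$
\omega_i+d^0_n(x)w_i\ge c\Gamma\quad\text{for all }i,x,
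$$
*then $\tau\Gamma^n\in\Psi_\Gamma$. One can take $U_2=0$, with each $P_x$ having support $\{\Gamma v_0,\dots,\Gamma v_n\}$.*

*Proof.* Put $\psi=\tau\Gamma^n$, and let $\bar P$ have mass $\omega_i$ at $\Gamma v_i$. Define $s(x,m)$ by
$$
\int\sigma\{s(x,m)+u\}\,d\bar P=T_\psi\{\mu_m(x)\}.
$$
Then $s=r+O(\Gamma)$. We seek $P_x=\bar P+\nu_{d(x)}$ with
$$
\frac{\int\sigma\{s(x,m)+u\}\,d\nu_{d(x)}}{\mu_m(x)\{1-\mu_m(x)\}}=\frac{\mu_m(x)-T_\psi\{\mu_m(x)\}}{\mu_m(x)\{1-\mu_m(x)\}},\qquad E\{d(X)\}=0. \tag{11}
$$

The left sides define a linear operator $\mathcal A_\Gamma$ on bounded measurable functions $d$, with the supremum norm. By (8), it is within $O(\Gamma)$ in operator norm of
$$
\mathcal A_0d=\Bigl(\bigl[\textstyle\sum_jd_j(x)h_j\{\mu_m(x)\}\bigr]_{x,m},\ E\{d(X)\}\Bigr).
$$
The operator $\mathcal A_0$ has a bounded linear right inverse. To construct it, first interpolate the prescribed values at the separated roots of $Q_x$. Then add a multiplier times $Q_x$ to obtain the prescribed mean, which is possible by hypothesis. A Neumann series gives right inverses of $\mathcal A_\Gamma$ that are uniformly bounded for small $\Gamma$.

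The right side of (11) is $\Gamma^n(-\tau+O(\Gamma),0)$, while $\mathcal A_0d^0=(-\tau,0)$. Thus (11) has an exact solution $d=\Gamma^n\{d^0+O(\Gamma)\}$. By (8), the weights of $P_x$ are $\omega_i+d_n^0(x)w_i+O(\Gamma)$, which are positive if $c$ is large enough.

Take $U_2=0$, and generate $M(x)$ with probabilities $p_m(x)$ from an independent uniform variable. PC-CWD is then immediate. By (11), the model reproduces the observed risks and has $E(P_X)=\bar P$, so its shift is $\psi$. ∎

### C.3 Lower bound in Theorem 2

Take $n=k+1$. The rank condition gives both $\kappa>0$ and the hypothesis of Lemma 1. By the Hahn–Banach theorem in $L^1$, there is a measurable $g$ with $|g|\le1$ such that
$$
E\{g(X)\bar e_j\}=0\quad(1\le j<k),\qquad E\{g(X)\bar e_k\}=2\cdot4^k\kappa.
$$
For $|t|<1$, put
$$
b(x)=\frac{1+tg(x)}2,\qquad\bar b=E\{b(X)\},\qquad a_x=4^{-k}\{b(x)-\bar b\}.
$$
Then $E(a_XQ_X)=t\kappa$ and $d^0_n(x)=a_x$.

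By (7) and $\sum_iw_i=0$, we can write $w=4^k(\omega^+-\omega^-)$, where $\omega^\pm$ are probability vectors with complementary supports. Choose $\omega=\bar b\,\omega^++(1-\bar b)\omega^-$. Then
$$
\omega_i+d^0_n(x)w_i=b(x)\omega_i^++\{1-b(x)\}\omega_i^-\ge\frac{(1-|t|)\,|w_i|}{2\cdot4^k}.
$$
Lemma 1 applies whenever $|t|\le1-c'\Gamma$, for a suitable constant $c'$. It gives $t\kappa\Gamma^{k+1}\in\Psi_\Gamma$. ∎

### C.4 Proof of Theorem 3

Label the exposure levels $1,\dots,K$ and put $\ell=\lceil k/(K-1)\rceil$, so that $n=k+\ell$. We claim that the following hold for almost every table.

1. The map $(a,\psi)\mapsto E(a_XQ_X)-\psi$, with $\deg a_x<\ell-1$, is injective.
2. The map $a\mapsto E(a_XQ_X)$, with $\deg a_x<\ell$, is onto the polynomials of degree less than $n$.

These are maximal-rank properties of generic binary forms (compare Fröberg, 1985), and we verify them directly. First allow the $Q_x$ to be arbitrary polynomials of degree at most $k$.

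Property 1 holds for $Q_x=z^{1+(x-1)(\ell-1)}$. These have degree at most $k$ because $(K-1)(\ell-1)<k$, and the monomials they generate are distinct and non-constant. Property 2 holds for $Q_x=z^{\min\{(x-1)\ell,k\}}$, because $(K-1)\ell\ge k$.

Each map therefore has a maximal minor that is a non-zero polynomial in the coefficients of the $Q_x$. Non-zero multiples of polynomials with $k$ distinct roots in $(0,1)$ form an open set, and rescaling a $Q_x$ only rescales columns. Each minor is thus also a non-zero polynomial in the risks, which proves the claim.

For the upper bound, apply (10) with $n-1$ in place of $n$ and $\zeta=0$. Averaging gives $E(a_XQ_X)-\psi=O(\Gamma S+\Gamma^n)$. By property 1, $a=O(\Gamma S+\Gamma^n)$. Hence $S=O(\Gamma S+\Gamma^n)$ by (10), and $|\psi|\le S=O(\Gamma^n)$.

For the lower bound, property 2 gives a multiplier with $E(a_XQ_X)=1$. Lemma 1 applies to $\tau a$, with uniform $\omega$, for all $\tau$ in a fixed neighbourhood of zero. ∎

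## Appendix D. Proof of Theorem 4

By Theorem 1(a), the law $\Lambda_x$ of $U=U_1+U_2$ given $(X,M)=(x,m)$ does not depend on $m$. The law of $U$ given $M(x)=m$ is $\Lambda=E(\Lambda_X)$. Put $F_x(s)=\int\sigma(s+u)\,d\Lambda_x$ and $F=E(F_X)$. Then
$$
F_x\{s(x,m)\}=\mu_m(x),\qquad F\{s(x,m)\}=T_\psi\{\mu_m(x)\}. \tag{12}
$$

### D.1 The bound for fixed strength

We use a form of the Markov–Krein representation and include its proof.

**Lemma 2.** *For every probability law $\Lambda$ on $[0,\Gamma]$, there is a non-negative measure $\xi$ on $[0,\Gamma]$, of mass at most $2\log\cosh(\Gamma/2)$, such that for all $s$,*
$$
\operatorname{logit}\int\sigma(s+u)\,d\Lambda=s+\log\int e^u\,d\Lambda-\int\sigma(s+u)\,d\xi.
$$

*Proof.* Suppose first that $\Lambda$ has finite support $u_1<u_2<\cdots$, and let $D(t)=\int(1+te^u)^{-1}d\Lambda$. Between consecutive poles, $D$ decreases from $+\infty$ to $-\infty$. It therefore equals $1$ at some $-e^{-a_i}$ and $0$ at some $-e^{-b_i}$, with $u_i<a_i<b_i<u_{i+1}$. Counting degrees and evaluating at $t=0$ gives
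$$
\frac{1-D(t)}{tD(t)}=\Bigl(\int e^u\,d\Lambda\Bigr)\prod_i\frac{1+te^{a_i}}{1+te^{b_i}}.
$$
Taking logarithms at $t=e^s$ proves the formula, with $\xi$ equal to Lebesgue measure on $\bigcup_i[a_i,b_i]$.

Letting $s\to\infty$ shows that $\xi$ has mass $\log(\int e^u d\Lambda\int e^{-u}d\Lambda)$. By the arithmetic-geometric mean inequality, this is at most $2\log\int\cosh(u-\Gamma/2)\,d\Lambda\le2\log\cosh(\Gamma/2)$. For general $\Lambda$, approximate weakly by finitely supported laws and pass to a weakly convergent subsequence of the measures $\xi$. ∎

Fix $x$, and put
$$
y_m(u)=\sigma\{s(x,m)+u\},\qquad\gamma_x=\log\frac{\int e^u\,d\Lambda_x}{\int e^u\,d\Lambda}.
$$
Let $\xi_x$ and $\xi$ be the measures that Lemma 2 assigns to $\Lambda_x$ and $\Lambda$. By (12),
$$
\psi+\gamma_x=\int y_m\,d(\xi_x-\xi)\quad\text{for every }m.
$$
The same identity holds with $y_m$ replaced by any linear combination of the $y_m$ whose coefficients sum to one.

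Let $\bar y_m=\{y_m(0)+y_m(\Gamma)\}/2$ and
$$
f=y_0\prod_{m\ge1}\frac{y_m-\bar y_m}{1-\bar y_m}.
$$
As a rational function of $e^u$, $f$ has at most simple poles at the distinct points $-e^{-s(x,m)}$. It vanishes at zero and tends to one at infinity. By partial fractions, it is such a linear combination.

With $t=e^{s(x,m)}\le e^{r(x,m)}$, we have on $[0,\Gamma]$
$$
\frac{|y_m-\bar y_m|}{1-\bar y_m}\le\frac{t(e^\Gamma-1)}{2+t(e^\Gamma+1)}\le\tanh(\Gamma/2)\,\sigma\{r(x,m)+\Gamma\}.
$$
Also $y_0\le\sigma\{r(x,0)+\Gamma\}$. The mass bound in Lemma 2 now gives $|\psi+\gamma_x|\le B(x)$.

Since $E(e^{\gamma_X})=1$, we obtain $E\{e^{-B(X)}\}\le e^\psi\le E\{e^{B(X)}\}$. Jensen's inequality gives $E\{e^{-B(X)}\}\ge1/E\{e^{B(X)}\}$, which completes part (a). ∎

### D.2 Unrestricted strength

Write
$$
\lambda_\psi([a,b])=T_\psi(b)-T_\psi(a)=\frac{(b-a)e^\psi}{(1-a+ae^\psi)(1-b+be^\psi)}.
$$
Then
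$$
\partial_\psi^2\log\lambda_\psi([a,b])=-T_\psi(a)\{1-T_\psi(a)\}-T_\psi(b)\{1-T_\psi(b)\}\le0. \tag{13}
$$
Each constraint in (4) therefore defines a closed interval, which contains $0$ because $N([a,b])\le b-a$. Both $N([0,1-\eta])$ and $N([\eta,1])$ are at least $\eta$, so $\Psi^*$ is compact.

**Necessity.** Let $s_a=F^{-1}\{T_\psi(a)\}$, allowing infinite values. By (12), $F_x(s_a)=a$ whenever $a$ is an endpoint of a cell of $x$. Since $F_x$ is increasing, $F_x(s_b)-F_x(s_a)$ is at least the total length of the cells of $x$ inside $[a,b]$, for any $a<b$. Averaging over $X$ gives $\psi\in\Psi^*$.

**Sufficiency.** Let $\psi\in\operatorname{int}\Psi^*$, and choose $h>0$ with $\psi\pm h\in\Psi^*$.

*Step 1: uniform slack.* For intervals $I$ with an endpoint in $[\eta,1-\eta]$, the second derivative (13) is bounded away from zero on $[\psi-h,\psi+h]$, uniformly in $I$. Hence, for some $\epsilon>0$,
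$$
\lambda_\psi(I)\ge(1+\epsilon)\{\lambda_{\psi-h}(I)\lambda_{\psi+h}(I)\}^{1/2}\ge(1+\epsilon)N(I).
$$
Any closed interval $I\ne[0,1]$ with $N(I)>0$ can be shrunk to one of this kind without losing cells. Thus
$$
\lambda_\psi(I)\ge(1+\epsilon)N(I)\quad\text{for every closed interval }I\ne[0,1]. \tag{14}
$$

*Step 2: discretization.* Divide $[0,1]$ into $J$ equal bins. A bin *belongs* to a cell if it lies in the image of that cell under $T_\psi$. These images have length at least $\eta'=\eta e^{-|\psi|}$, so each cell has at least $J\eta'-2$ bins. For a set $D$ of bins, let $N_J(D)$ be the expected total length of those cells of $X$ whose bins all lie in $D$. We claim that, for large $J$, there is $\beta<1$ with
$$
N_J(D)\le\beta|D|/J\quad\text{whenever }D\text{ omits a bin}. \tag{15}
$$

The bins of a cell are consecutive, so it suffices to treat a consecutive run $D$ with $N_J(D)>0$. Let $I$ be the smallest closed interval containing every cell, of any $x$, whose bins all lie in $D$. The run omits the first or the last bin, so $I\subseteq[\eta,1]$ or $I\subseteq[0,1-\eta]$. Moreover, $\lambda_\psi(I)\le(|D|+2)/J$. By (14),
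$$
N_J(D)\le N(I)\le\frac{|D|+2}{(1+\epsilon)J}.
$$
Since $|D|\ge J\eta'-2$, this proves (15). Fix such a $J$.

*Step 3: exposure-specific laws.* Let $\bar P$ be uniform on the points $u_i=(J-i)\Delta$, $i=1,\dots,J$, and identify $u_i$ with the $i$th bin. Define $s(x,m)$ by
$$
J^{-1}\sum_i\sigma\{s(x,m)+u_i\}=T_\psi\{\mu_m(x)\}.
$$
Successive summands have odds in the ratio $e^\Delta$. As $\Delta\to\infty$, all but at most one of them are therefore within $o(1)$ of $0$ or $1$. Consequently the $i$th summand tends to $1$ if bin $i$ lies below $T_\psi\{\mu_m(x)\}$, and to $0$ if it lies above. The convergence is uniform in $x$ and $m$.

Let $\mathcal C_x$ be the set of probability vectors $P_x$ on $\{u_i\}$ satisfying $\int\sigma\{s(x,m)+u\}\,dP_x=\mu_m(x)$ for all $m$. Choose one bin in each cell of $x$. On these $k+1$ points, the $k$ equations and the unit-mass constraint converge uniformly to a triangular system. Its solution is the vector of cell lengths, all of which are at least $\eta$. For large $\Delta$, the set $\mathcal C_x$ thus contains a vector supported on the chosen bins, with weights within $o(1)$ of the cell lengths.

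*Step 4: matching the marginal law.* The set $\mathcal C$ of averages $E(P_X)$, over measurable choices $P_x\in\mathcal C_x$, is non-empty and convex. Suppose that $\bar P\notin\mathcal C$. Separation within the hyperplane of unit-sum vectors gives a non-constant $g\in\mathbb R^J$ such that $g\cdot P\ge g\cdot\bar P$ for all $P\in\mathcal C$. Normalize so that $\min g=0$ and $\max g=1$.

In Step 3, choose in each cell the first bin that minimizes $g$. By (15), the resulting laws satisfy
$$
g\cdot E(P_X)=\int_0^1N_J(\{g>t\})\,dt+o(1)\le\beta\,g\cdot\bar P+o(1),
$$
uniformly in $g$. Since $g\cdot\bar P\ge1/J$, this is a contradiction for large $\Delta$.

Hence $E(P_X)=\bar P$ for some choice $P_x\in\mathcal C_x$. Taking $U_2=0$ and independent mediator noise gives an admissible model of strength $(J-1)\Delta$ with shift $\psi$. ∎
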